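# An $\ell_5\to\ell_{5/4}$ Law for Nonconvex Distributed Two-point Zeroth-order Optimization with Unequal Coordinate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $n$ networked agents can find a stationary point of their average cost on $\mathbb R^p$ when each makes $T$ queries, and a query evaluates one fresh sample at two points. Agent $i$ has a known smoothness constant $L_i$ and a known variance bound $\zeta_{ij}^2$ for its $j$th partial derivative. Let $Z_{ij}=(L_i\zeta_{ij}^2)^{2/5}$ and $\tau=n^{-1}\|Z\|_{5\to5/4}^{5/4}$. A primal–dual coordinate method attains mean squared gradient at most $17\tau\sqrt{\Delta/(nT)}+\mathcal O(1/T)$ on any connected graph, where $\Delta$ bounds the initial gap. For large $T$, no algorithm improves the leading term by more than a factor of order $\log^{5/2}(2\kappa)$, where $\kappa$ is the ratio of the largest to the smallest $\zeta_{ij}^2/L_i$. This lower bound allows arbitrary query points and unlimited communication. It requires that each agent's variance bounds lie within a factor $p$ of one another and that $p\ge C\log^5(2\kappa)$. For equal parameters, and for several two-level patterns, the bounds match up to absolute constants.

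## I. Introduction

Consider $n$ agents that cooperate over a graph to solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)].$$
The costs may be nonconvex, and agent $i$ sees only values of $F_i$. This is zeroth-order (ZO) information.

Zhang et al. [1] proposed ZODIAC, a primal–dual method driven by coordinate differences. They bound the noise one coordinate at a time, with a common variance bound and arbitrary correlations, and state an $\mathcal O(\sqrt{p/T})$ rate. This is the order of centralized ZO gradient descent [2]. Yi et al. [3] obtained linear speedup in $n$, and Wang et al. [4] treated heterogeneous costs with compression.

A network with coordinatewise noise has an $n\times p$ table of variances. Two ways of exploiting it are known. Importance sampling directs queries to selected coordinates [5]. With gradient oracles, Chen, Wei and Luo [6] give noisier agents larger batches, so that the total sample count depends on the arithmetic mean of the standard deviations. We ask what the whole table implies when every agent has the same budget, so that work cannot be shifted between agents.

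The standard analysis of stochastic gradient descent gives the leading term $\tau_\bullet\sqrt{\Delta/(nT)}$, up to a constant. For uniform and optimal coordinate sampling, respectively,
$$\tau_{\rm unif}^2=\frac{p\bar L}{n}\sum_{i,j}\zeta_{ij}^2,\qquad \tau_{\rm imp}^2=\frac{\bar L}{n}\sum_i\Big(\sum_j\zeta_{ij}\Big)^2,$$
where $\bar L=\frac1n\sum_iL_i$. We replace these by
$$\tau=\max_{\theta\ge0,\ \sum_j\theta_j=1}\ \frac1n\sum_{i=1}^n\sqrt{L_i}\Big(\sum_{j=1}^p\theta_j^{1/5}\zeta_{ij}^{4/5}\Big)^{5/4}.\tag{1}$$
This is the operator-norm expression in the abstract. The exponents $5$ and $5/4$ are conjugate, so that norm treats agents and coordinates symmetrically. Hölder's inequality gives
$$\tau\le\frac1n\sum_{i,j}\sqrt{L_i}\,\zeta_{ij}\le\tau_{\rm imp}\le\tau_{\rm unif}.$$

Theorem 1 attains $\tau$ for every known table, by averaging each entry over its own time scale. Theorem 2 shows that $\tau$ is optimal for large $T$, up to the logarithmic factor and under the two conditions in the abstract. For example, suppose that a fraction $\varphi\ge p^{-2/5}$ of each row and column is noisy, as specified in Section V. Uniform sampling gives a query bound proportional to $\varphi$, and importance sampling gives $\varphi^2$. The optimal dependence is $\varphi^{5/2}$.

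Earlier lower bounds cover convex two-point optimization [7] and stochastic gradients in high dimension [8]. Two recent results are closest to ours.

- Xia and Yuan [9] prove an $\Omega(p\epsilon^{-4})$ ZO bound for one agent. They allow sample reuse, which we do not. Their dimension grows as $\epsilon\to0$, and their class does not require smooth samples.
- Zhou, Liu and Suzuki [10] prove that noiseless gradient descent is optimal in every dimension $p\ge7$.

Our hard function combines a nested hidden channel of the kind used in [10], which extends the hidden-path approach of [11], with one hidden vector per stage, as in [9]. The new part is how the information leading to these vectors is divided among agents and coordinates. For equal parameters, our result gives the minimax rate of the problem in [1], with two evaluations per sample, in every sufficiently large fixed dimension.

Section II sets up the model. Sections III and IV give the upper and lower bounds, Section V gives examples, and Section VI concludes. The appendix constructs the channel.

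**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, and $e_j$ is the $j$th unit vector. A bar over an agent variable denotes its average over agents. The letters $c,C$ denote positive absolute constants. In our results, $\mathcal O(\cdot)$ may depend on all fixed parameters and on the graph, but not on $T$ or the instance. $\mathsf I$ denotes mutual information.

## II. Preliminaries

### A. Graph Theory

The communication graph is undirected and has Laplacian $\mathcal L$. When it is connected, $\mathcal L$ is positive definite on the vectors whose entries sum to zero.

### B. Oracle and Gradient Approximation

In one *query*, agent $i$ chooses any $x,x'\in\mathbb R^p$ and receives $F_i(x,\xi)$ and $F_i(x',\xi)$ for a fresh independent sample $\xi$. Our algorithm uses only the coordinate difference
$$\big(F_i(x+\delta e_j,\xi)-F_i(x,\xi)\big)/\delta.\tag{2}$$

### C. Assumptions

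Fix positive numbers $L_i,\zeta_{ij},\Delta,\sigma_2$.

**Assumption 1.** The graph is connected.

**Assumption 2.** $f(0)-\inf f\le\Delta$.

**Assumption 3.** Almost surely, $\nabla F_i(\cdot,\xi_i)$ is $L_i$-Lipschitz.

**Assumption 4.** For all $x,i,j$, the derivative $\partial_jF_i(x,\xi_i)$ has mean $\partial_jf_i(x)$ and variance at most $\zeta_{ij}^2$.

**Assumption 5.** $\|\nabla f_i(0)-\nabla f(0)\|\le\sigma_2$ for all $i$.

**Remark 1.** Unlike [1], we require similar gradients only at the starting point.

### D. Weights

The objective in (1) is concave, because $(\sum_j\theta_j^{1/5}\zeta_{ij}^{4/5})^5$ is concave. Fix a maximizer $\theta$. Its entries are positive, since the partial derivatives are infinite at zero entries. Define
$$s_i=\sum_j\theta_j^{1/5}\zeta_{ij}^{4/5},\qquad \pi_{ij}=\frac{\theta_j^{1/5}\zeta_{ij}^{4/5}}{s_i},$$
$$w_i=\frac{\sqrt{L_i}\,s_i^{5/4}}{n\tau},\qquad \ell_{ij}=\frac{L_i}{nw_i}\sqrt{\frac{\theta_j}{\pi_{ij}}}.$$
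The vector $w$ and each row of $\pi$ sum to one. Let $J$ be the number of intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain some $\ell_{ij}$. Let $\kappa$ be the ratio of the largest to the smallest $\zeta_{ij}^2/L_i$.

**Lemma 1.** We have
$$\sum_iw_i\pi_{ij}=\theta_j,\qquad \ell_{ij}\zeta_{ij}^2=n\tau^2w_i\pi_{ij}^2.\tag{3}$$
Moreover, $\theta_j/\theta_{j'}\le\max_i\zeta_{ij}/\zeta_{ij'}$ and $J\le2+\log_2\kappa$.

*Proof.* The Lagrange condition for (1) makes $\sum_iw_i\pi_{ij}$ proportional to $\theta_j$, and both sum to one. The second identity follows by substitution.

The first identity also reads $\theta_j^{4/5}=\sum_iw_i\zeta_{ij}^{4/5}/s_i$, which bounds $\theta_j/\theta_{j'}$. Finally,
$$\ell_{ij}=\tau\,(s_i/L_i^{2/5})^{-3/4}\,\theta_j^{2/5}\,(\zeta_{ij}^2/L_i)^{-1/5}.$$
The last three factors vary by ratios of at most $\kappa^{3/10}$, $\kappa^{1/5}$ and $\kappa^{1/5}$. ∎

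## III. Proposed Algorithm

### A. Algorithm Description

In a *sweep* at $x$, agent $i$ estimates each partial derivative $j$ by averaging $\lceil p\pi_{ij}\rceil$ independent differences (2). A sweep takes at most $2p$ queries. The results are averaged exponentially and passed to the primal–dual recursion of [1], [12].

**Algorithm 1.**

1. Input $K,\eta,\delta,\alpha,\beta$, and set $\gamma_{ij}=3\eta\ell_{ij}$.
2. Set $x_{i,0}=v_{i,0}=0$. Let $m_{i,-1}$ be the average of $\lceil\sqrt K\rceil$ sweeps at $0$.
3. For $k=0,\dots,K-1$, each agent obtains $g_{i,k}$ from a sweep at $x_{i,k}$, exchanges $x_{i,k}$ with its neighbors, and sets
$$\begin{aligned}
m_{i,k}&=m_{i,k-1}+\operatorname{diag}(\gamma_{i1},\dots,\gamma_{ip})(g_{i,k}-m_{i,k-1}),\\
x_{i,k+1}&=x_{i,k}-\alpha\textstyle\sum_{i'}\mathcal L_{ii'}x_{i',k}-v_{i,k}-\eta m_{i,k},\\
v_{i,k+1}&=v_{i,k}+\beta\textstyle\sum_{i'}\mathcal L_{ii'}x_{i',k}.
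\end{aligned}$$

### B. Convergence Analysis

**Theorem 1.** Let Assumptions 1–5 hold. Fix $0<\beta<\alpha\le1/\|\mathcal L\|$, and take
$$K=\Big\lfloor\frac T{4p}\Big\rfloor,\qquad \eta=\frac1{2\tau}\sqrt{\frac{np\Delta}{K}},\qquad 0<\delta\le K^{-1/2}.$$
For all sufficiently large $T$, Algorithm 1 uses at most $T$ queries per agent, and
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x_k)\|^2\le17\tau\sqrt{\frac{\Delta}{nT}}+\mathcal O\Big(\frac1T\Big),$$
$$\frac1K\sum_{k<K}\sum_i\mathbb E\|x_{i,k}-\bar x_k\|^2=\mathcal O(T^{-3/2}).$$

The proof needs two lemmas. For a random sequence, write $|a|_K^2=\sum_{k=0}^{K-1}\mathbb E\|a_k\|^2$. Put
$$E_{i,k}=m_{i,k}-\nabla f_i(\bar x_k),\qquad X=\sum_i|x_i-\bar x|_K^2,$$
with $\bar x_{-1}=0$. Take $T$ large enough that $\gamma_{ij}\le1$ and $\eta\bar L\le1/2$. The dual variables sum to zero, so $\bar x_{k+1}=\bar x_k-\eta\bar m_k$.

**Lemma 2.** We have
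$$|\bar E|_K^2\le\frac13|\bar m|_K^2+\frac{9\eta\tau^2K}{np}+\mathcal O(1+X),$$
and $|E_i|_K^2=\mathcal O(|\bar m|_K^2+\sqrt K+X)$ for each $i$.

*Proof.* We separate lag from noise, as is usual for momentum [13]. Write
$$g_{i,k}=\nabla f_i(\bar x_k)+\varepsilon_{i,k}+r_{i,k},$$
where $\varepsilon_{i,k}$ averages the centered sample derivatives at $x_{i,k}$. These are martingale differences, conditionally independent across agents. Entry $j$ has variance at most $\zeta_{ij}^2/(p\pi_{ij})$. Assumption 3 gives $\|r_{i,k}\|\le L_i(\|x_{i,k}-\bar x_k\|+\sqrt p\,\delta)$.

With $d_{i,k}=\nabla f_i(\bar x_k)-\nabla f_i(\bar x_{k-1})$, entry $j$ of the error satisfies
$$E_{ij,k}=(1-\gamma_{ij})(E_{ij,k-1}-d_{ij,k})+\gamma_{ij}(\varepsilon_{ij,k}+r_{ij,k}).$$
Split $E=E^1+E^2+E^3$ into the response to $d$, the response to $\varepsilon$, and the rest.

(i) Young's convolution inequality gives $|E^1_{ij}|_K\le|d_{ij}|_K/\gamma_{ij}$. Put $u_{ij}=|d_{ij}|_K/(\eta L_i)$, so that $\sum_ju_{ij}^2\le|\bar m|_K^2$ by smoothness. Cauchy–Schwarz and the first identity in (3) yield
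$$|\bar E^1|_K^2\le\frac19\sum_j\Big(\sum_iw_i\sqrt{\frac{\pi_{ij}}{\theta_j}}\,u_{ij}\Big)^2\le\frac19\sum_{i,j}w_iu_{ij}^2\le\frac19|\bar m|_K^2.$$

(ii) Since $\sum_{k\ge0}\gamma^2(1-\gamma)^{2k}\le\gamma$, the second identity in (3) gives
$$\mathbb E\|\bar E^2_k\|^2\le\frac1{n^2}\sum_{i,j}\frac{\gamma_{ij}\zeta_{ij}^2}{p\pi_{ij}}=\frac{3\eta\tau^2}{np}.$$

(iii) The response to $r_i$ has squared norm at most $|r_i|_K^2=\mathcal O(1+X)$. The initial error has second moment $\mathcal O(K^{-1/2})$, and $1/\gamma_{ij}=\mathcal O(K^{1/2})$. It therefore contributes $\mathcal O(1)$.

Now use $|\bar E|_K^2\le3\sum_a|\bar E^a|_K^2$. The same entrywise estimates give the bound for each agent. ∎

**Lemma 3.** For large $T$, $X=\mathcal O(\eta^2)(\sqrt K+|\bar m|_K^2)$.

*Proof.* Project the stacked pair $(x_k,v_k+\eta m_k)$ onto an eigenvector of $\mathcal L$ with eigenvalue $\lambda>0$. It follows a linear recursion with matrix
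$$\begin{pmatrix}1-\alpha\lambda&-1\\ \beta\lambda&1\end{pmatrix},$$
driven by $\eta(m_{k+1}-m_k)$. The determinant is $1-(\alpha-\beta)\lambda\in(0,1)$, and the characteristic polynomial is positive at $\pm1$. Both eigenvalues thus lie inside the unit circle. By Young's inequality,
$$X=\mathcal O(\eta^2)\sum_i\Big(\mathbb E\|m_{i,0}\|^2+\sum_{k=1}^{K-1}\mathbb E\|m_{i,k}-m_{i,k-1}\|^2\Big).$$
The first term is $\mathcal O(1)$ by Assumption 5 and $\|\nabla f(0)\|^2\le2\bar L\Delta$. Also, $m_{i,k}-m_{i,k-1}=E_{i,k}-E_{i,k-1}+d_{i,k}$. Apply Lemma 2 and absorb $\mathcal O(\eta^2)X$ on the left. ∎

*Proof of Theorem 1.* Each agent makes at most $2p(K+\lceil\sqrt K\rceil)\le T$ queries. Smoothness gives
$$f(\bar x_{k+1})\le f(\bar x_k)-\frac\eta2\|\nabla f(\bar x_k)\|^2-\frac\eta4\|\bar m_k\|^2+\frac\eta2\|\bar E_k\|^2.$$
Sum over $k$ and apply Lemmas 2 and 3:
$$|\nabla f(\bar x)|_K^2+\Big(\frac16-\mathcal O(\eta^2)\Big)|\bar m|_K^2\le\frac{2\Delta}\eta+\frac{9\eta\tau^2K}{np}+\mathcal O(1).$$
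After division by $K$, the right side is $8.5\,\tau\sqrt{\Delta/(npK)}+\mathcal O(1/K)$. This proves the first claim. It also gives $|\bar m|_K^2=\mathcal O(\sqrt K)$, so Lemma 3 proves the second. ∎

## IV. Lower Bound

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Suppose that
$$p\ge CJ^5,\qquad \max_j\zeta_{ij}^2\le p\min_j\zeta_{ij}^2\quad\text{for every }i.\tag{4}$$
Let $T$ be sufficiently large in terms of the fixed parameters. Consider any randomized adaptive algorithm with at most $T$ queries per agent and unlimited communication. On some instance satisfying Assumptions 2–5, its output $\hat x$ obeys
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{c\,\tau}{J^{5/2}}\sqrt{\frac\Delta{nT}}.$$

The hard function has a long channel with many locks. Each lock hides the rest of the channel until a random key is found. A weak tilt points toward the key, and its entries are divided among the agents according to (3).

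### A. The Channel

Write points as $(t,y,z)$, with $t\in\mathbb R$, $y\in\mathbb R^{2d}$ and $z\in\mathbb R^{\mathcal C}$ for a finite set $\mathcal C$. Fix a smooth $\chi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$.

**Lemma 4.** There are absolute constants $\Lambda,c_0,C_0$ as follows. Let $d\ge1$, $h\ge\Lambda^{5/2}$, and let $B\in\mathbb R^{\mathcal C}$ be a nonnegative unit vector. Choose $D\ge1$ and $\lambda_0\in[\Lambda,\Lambda^{5/4}]$ so that $\lambda_l=\lambda_0^{(5/4)^l}$ satisfies $\lambda_D^2=h$.

There is a tree with leaves at level $0$ and root at level $D$, in which each level-$l$ node covers at most a fraction $2\lambda_l^2/h$ of the leaves. Each node $u$ has a deterministic interval $I_u$. Intervals of one level are more than $2$ apart, and those of leaves lie in $[2,h]$.

Give each leaf $v$ independent uniform signs $a_v\in\{\pm1\}^{\mathcal C}$ and the *key* $z_v=(B_ja_{vj})_j$. There are a random smooth function $\Phi$ and a random set $\mathcal F\subset\mathbb R^{2d}$ with these properties.

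**(a)** $\|\nabla^2\Phi\|\le C_0$, $\Phi(0)=0$, $\|\nabla\Phi(0)\|=1$ and $\Phi\ge-h$. The difference of two realizations is bounded and has bounded gradient. Each of its partial derivatives vanishes when the corresponding variable is large in absolute value. These bounds are uniform over realizations.

**(b)** For $t$ in a leaf interval $I_v$, $\Phi(t,y,\cdot)$ is a nondecreasing function of $\|z-z_v\|$. For other $t$, it is constant. If $y\notin\mathcal F$, then $\|\nabla_{t,y}\Phi\|\ge c_0$, except possibly when $t\in I_v$ and $\|z-z_v\|\ge1/4$ for a leaf $v$.

**(c)** Let $v=v_0$ be a leaf with ancestors $v_1,\dots,v_D$. There is a smooth $\Phi^v\ge\Phi$, with $\|\nabla^2\Phi^v\|\le C_0$, whose definition does not involve $a_v$. It and all the signs are measurable with respect to a $\sigma$-field $\mathcal G_v$. At every point, $\Pr(y\in\mathcal F\mid\mathcal G_v)\le\lambda_D^{-d/8}$ and
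$$\mathbb E[\Phi^v-\Phi\mid\mathcal G_v]\le3\lambda_0^2\,\mathbf 1\{t\in I_v,\ \|z-z_v\|\le\tfrac12\}+3\sum_{l=1}^D\lambda_l^{2-d/8}\,\mathbf 1\{t\in I_{v_l}\}.$$

The proof is in the appendix.

### B. Dividing the Instance among the Agents

Let $d=\lfloor p/4\rfloor$, and give the pair $(i,j)$ mass $w_i\pi_{ij}$. Some class $\{\ell\le\ell_{ij}<2\ell\}$ has mass at least $1/J$. Let $\mathcal C$ consist of the $p-3d$ columns carrying the most of this mass. Let $\mathcal E$ be the part of the class in these columns. Its mass is at least $1/(4J)$.

Define
$$b_{ij}=\frac{w_i\pi_{ij}}{Q\sqrt{\theta_j}}\mathbf 1\{(i,j)\in\mathcal E\},\qquad B_j=\sum_ib_{ij},$$
where $Q>0$ is chosen so that $\|B\|=1$. By (3), $QB_j\le\sqrt{\theta_j}$. Also, $Q\sum_j\sqrt{\theta_j}B_j$ is the mass of $\mathcal E$. Together with Lemma 1 and (4), this gives
$$\frac1{4J}\le Q\le1,\qquad B_j^2\le\frac{\theta_j}{Q^2},\qquad p^{-3/2}\le\theta_j\le p^{-1/2}.\tag{5}$$
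On $\mathcal E$ we have $b_{ij}=L_i\sqrt{\pi_{ij}}/(nQ\ell_{ij})$. Using this and (3),
$$\|b_i\|\le\frac{L_i}{nQ\ell},\qquad \frac{n^2\theta_jb_{ij}^2}{\zeta_{ij}^2}\le\frac{2n\ell w_i}{Q^2\tau^2}.\tag{6}$$

Use the coordinates in $\mathcal C$ as $z$, and $2d$ other coordinates as $y$. Let $\mathcal T$ be the remaining $d$ coordinates, and put $t=d^{-1/2}\sum_{j\in\mathcal T}x_j$. Then $(t,y,z)$ is part of an orthonormal coordinate system.

For $b_{ij}>0$, define
$$R_{ij}=B_j+\frac{b_{ij}}{\|b_i\|},\qquad S_{ij}(s)=\int_0^s\chi(2-|u|/R_{ij})\,du.$$
Set both to zero otherwise. Then $\|R_i\|\le2$, $0\le S_{ij}'\le1$, and $|S_{ij}(s)|\le\min\{|s|,2R_{ij}\}$.

Let $I_u^+$ be the $1$-neighborhood of $I_u$. For each leaf, take a smooth cutoff $\chi_v(t)\in[0,1]$ that equals $1$ on $I_v$, is supported in $I_v^+$, and has its first two derivatives bounded by $C$. Put
$$V_i=-\sum_v\chi_v(t)\sum_{j\in\mathcal C}b_{ij}a_{vj}S_{ij}(z_j),$$
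$$\phi_i=\varrho_i\Big(\Phi+\frac{c_1}2\|z\|^2\Big)+c_1V_i,\qquad \varrho_i=\frac{\|b_i\|}{\sum_{i'}\|b_{i'}\|},\qquad\phi=\sum_i\phi_i.$$
Since $\sum_i\|b_i\|\ge\|B\|=1$, we have $\varrho_i\le\|b_i\|$.

**Lemma 5.** For a small absolute constant $c_1$ and some absolute $C_1$, we have $\|\nabla^2\phi_i\|\le C_1\|b_i\|$ and $\phi(0)-\inf\phi\le2h$. Moreover, $\|\nabla\phi\|\ge c_1/8$ whenever $y\notin\mathcal F$.

*Proof.* At most one $\chi_v$ is nonzero at any $t$. The $tt$, $tz$ and $zz$ blocks of $\nabla^2V_i$ are bounded by constant multiples of $\sum_jb_{ij}R_{ij}$, $\|b_i\|$ and $\max_{j:b_{ij}>0}b_{ij}/R_{ij}$. Each of these is at most $2\|b_i\|$.

The sum $V=\sum_iV_i$ satisfies
$$|V|\le\|z\|,\qquad|\partial_tV|\le C\|z\|,\qquad\|\nabla_zV\|\le1.$$
The first bound and Lemma 4(a) give the gap. For the gradient there are three cases.

(i) Suppose $t\in I_v$ and $\|z-z_v\|\ge1/4$. Then $\partial_jV=-u_jz_{vj}$, where $u_j\in[0,1]$, and $u_j=1$ if $|z_j|\le B_j=|z_{vj}|$. Hence
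$$(z_j-u_jz_{vj})(z_j-z_{vj})\ge\tfrac12(z_j-z_{vj})^2.$$
By Lemma 4(b), $\langle\nabla_z\phi,z-z_v\rangle\ge\frac{c_1}2\|z-z_v\|^2$, so $\|\nabla\phi\|\ge c_1/8$.

(ii) If $t$ lies in no leaf interval and $\|z\|\ge2$, then $\|\nabla_z\phi\|\ge c_1$.

(iii) Otherwise $\|z\|\le2$, and Lemma 4(b) gives $\|\nabla_{t,y}\phi\|\ge c_0-Cc_1\ge c_1$. ∎

For a small absolute constant $c_2$, fixed below, set
$$\epsilon^4=\frac{c_2Q^5\tau^2\Delta}{4C_1nT},\qquad\rho=\frac{C_1\epsilon}{Q\ell},\qquad h=\frac\Delta{2\epsilon\rho}.\tag{7}$$
For large $T$ we have $h\ge\Lambda^{5/2}$. Define
$$f_i(x)=n\epsilon\rho\,\phi_i(x/\rho),\qquad F_i(x,\xi)=f_i(x)+\xi^0+\langle\xi^1,x\rangle.$$
Here $\xi^0\sim N(0,\nu^2)$ and $\xi^1\sim N(0,\Sigma_i)$ are independent, with
$$\Sigma_i=\tfrac12\operatorname{diag}(\zeta_{i1}^2,\dots,\zeta_{ip}^2)+\tfrac12\big(\min_j\zeta_{ij}^2\big)\mathbf 1_{\mathcal T}\mathbf 1_{\mathcal T}^\top.$$
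Assumptions 2–4 follow from Lemma 5, (6) and the diagonal of $\Sigma_i$. Assumption 5 holds for large $T$, because $\|\nabla f_i(0)\|\le n\epsilon$.

The rank-one noise prevents an agent from reading the key cheaply through derivatives in $t$. Specifically, let $q_t$ be the component of $q$ along the $t$-axis. If $q^\top\Sigma_iq\le1$, then (4) gives
$$\sum_j\zeta_{ij}^2(q_j^2+R_{ij}^2q_t^2)\le C,\qquad\|q\|^2\le\frac{2p}{\max_j\zeta_{ij}^2}.\tag{8}$$

### C. Information Analysis

In a *measurement*, agent $i$ chooses a segment and a vector $q$ with $q^\top\Sigma_iq\le1$. It receives the average of $\langle q,\nabla f_i\rangle$ over the segment, plus independent $N(0,1)$ noise.

**Lemma 6.** For large $\nu$, all queries can be simulated with two measurements each, with total variation error at most $1/100$ for the entire run.

*Proof.* Let $g$ be $f_i$ minus one fixed realization of $f_i$. Let $b$ be the average of $\nabla g$ over $[x,x']$. At both endpoints, $g$ agrees with $a+\langle b,\cdot\rangle$, where $a=g(x)-\langle b,x\rangle$.

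Work in the orthonormal coordinates above. By Lemma 4(a) and the definition of $V_i$, both $g$ and $\nabla g$ are bounded, and $\partial_jg=0$ where $|x_j|>R$, for some $R$. If $|x_j|\ge2R$, at most a fraction $4R/|x_j|$ of the segment lies in the slab where this derivative can be nonzero. Hence $|a|\le M$, with $M$ independent of the query, the realization and $\nu$.

Omitting $a$ amounts to shifting $\xi^0$, and costs at most $M/\nu$ in total variation. The remaining response is determined by $\xi^0$ and two linear functionals of $b+\xi^1$. Orthonormalizing them with respect to $\Sigma_i$ gives at most two measurements. Take $\nu=100nTM$. ∎

We use the Gaussian chain rule in the following form. For one adaptive strategy run on two instances, the Kullback–Leibler divergence between transcripts is half the expected sum of squared differences of the measurement means.

*Proof of Theorem 2.* By Lemma 6, consider a strategy with at most $2T$ measurements per agent. Say that it *succeeds* if the $y$-part of $\hat x/\rho$ lies in $\mathcal F$.

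**(i) A leaf that receives little attention.** Give each measurement of agent $i$ the price
$$\omega_i=\frac{n\epsilon^2\ell w_i}{Q^4\tau^2}.$$
Spread this price uniformly over its segment, rescaled by $1/\rho$, and let $\mu$ be the sum of these measures. By (7), its total mass is at most $c_2h$. From (5), (6) and (8),
$$n^2\epsilon^2B_j^2b_{ij}^2\le2\omega_i\zeta_{ij}^2,\qquad n^2\epsilon^2\varrho_i^2\|q\|^2\le4p^4\omega_i.\tag{9}$$

For a uniformly random leaf, the mean of $\mu\{t\in I_{v_l}^+\}$ is at most $2c_2\lambda_l^2$. By Markov's inequality and a union bound, some fixed leaf $v$ satisfies
$$\mu\{t\in I_{v_l}^+\}\le80c_2\,2^l\lambda_l^2\qquad(0\le l\le D)\tag{10}$$
with probability at least $19/20$. Modify the strategy to halt before violating (10). This lowers its success probability by at most $1/20$. We require $80c_2\lambda_0^2\le1$.

Run the modified strategy with $\Phi^v$ in place of $\Phi$. Write $\Pr^v$ for this experiment and $Y$ for its transcript, including the random seed.

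**(ii) Little is learned about the key.** In this experiment, $a=a_v$ enters only through the tilts $V_i$. Flipping $a_j$ changes the mean of a measurement by an amount whose square is at most
$$Cn^2\epsilon^2b_{ij}^2(q_j^2+R_{ij}^2q_t^2)$$
times the fraction of its rescaled segment with $t\in I_v^+$.

By independence, $\mathsf I(a_j;Y\mid a_{<j})$ can only increase if we condition on all other variables defining the instance. It is then at most the expected divergence caused by flipping $a_j$. Therefore (8), (9) and (10) give
$$\sum_jB_j^2\,\mathsf I(a_j;Y\mid a_{<j})\le Cc_2.\tag{11}$$

**(iii) Measurements rarely concentrate near the key.** Let $\mu_0$ be the $z$-marginal of $\mu$ restricted to $t\in I_v$. It is determined by $Y$ and has mass at most one. Let $\mathcal H$ be the event that $\mu_0$ gives mass more than $p^{-5}$ to the ball $\|z-z_v\|\le1/2$.

On $\mathcal H$, draw $\hat z$ from $\mu_0$ conditioned on this ball. Otherwise put $\hat z=0$. Given $(a,Y)$, the law of $\hat z$ has density at most $2p^5$ with respect to a probability measure depending only on $Y$: take $\mu_0/2$ and place the remaining mass at $0$. Thus $\mathsf I(a;\hat z\mid Y)\le\log(2p^5)$.

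We also have
$$\mathsf I(a_j;\hat z)\le\mathsf I(a_j;Y\mid a_{<j})+\mathsf I(a_j;\hat z\mid Y,a_{<j}).$$
The last terms sum to $\mathsf I(a;\hat z\mid Y)$. By (5) and (11),
$$\mathcal I:=\sum_jB_j^2\,\mathsf I(a_j;\hat z)\le Cc_2+16J^2p^{-1/2}\log(2p^5).$$
Pinsker's inequality gives $\mathbb E\|\mathbb E[z_v\mid\hat z]\|^2\le2\mathcal I$. On $\mathcal H$, we have $\langle\hat z,z_v\rangle\ge1/2$ and $\|\hat z\|\le3/2$. Hence
$$\tfrac12\Pr\nolimits^v(\mathcal H)\le\mathbb E\langle\hat z,z_v\rangle\le\tfrac32\sqrt{2\mathcal I\Pr\nolimits^v(\mathcal H)}.$$
So $\Pr^v(\mathcal H)\le18\mathcal I\le1/10$, once $c_2$ is small and the constant in (4) is large.

**(iv) Returning to the original instance.** Let $\mathcal W$ be the sum, along the transcript, of the squared differences between the measurement means under $\Phi$ and $\Phi^v$. The function $\Phi^v-\Phi$ is nonnegative and $2C_0$-smooth. Its squared gradient is therefore at most $4C_0(\Phi^v-\Phi)$. By Jensen's inequality and (9),
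$$\mathcal W\le Cp^4\int(\Phi^v-\Phi)\,d\mu.$$
Under $\Pr^v$, the transcript is conditionally independent of $(\Phi,\mathcal F)$ given $\mathcal G_v$. Off $\mathcal H$, Lemma 4(c) and (10) yield
$$\mathbb E[\mathcal W\mid\mathcal G_v,Y]\le Cp^4\Big(p^{-5}+\sum_{l\ge1}2^l\lambda_l^{4-d/8}\Big).$$
This tends to zero as $p\to\infty$, uniformly in $D$. For $p$ above an absolute constant, we get $\Pr^v(\mathcal W>1/100)\le1/5$. Lemma 4(c) also gives $\Pr^v(\text{success})\le1/100$.

Fix all variables defining the instance. Stop both experiments just before the running sum $\mathcal W$ would exceed $1/100$. The stopped transcripts have divergence at most $1/200$, so their total variation distance is at most $1/20$. Apply this to the event that the run is stopped in this way or succeeds. It follows that the original algorithm succeeds with probability at most
$$\tfrac1{100}+\tfrac1{20}+\tfrac15+\tfrac1{100}+\tfrac1{20}<\tfrac12.$$

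On failure, Lemma 5 gives $\|\nabla f(\hat x)\|\ge c_1\epsilon/8$. Some realization therefore has $\mathbb E\|\nabla f(\hat x)\|^2\ge c\epsilon^2$. Substitute (7) and $Q\ge1/(4J)$. ∎

## V. Examples

If $\zeta_{ij}=a_iu_j$, Hölder's inequality is tight in (1), and $\tau=\frac1n\sum_{i,j}\sqrt{L_i}\,\zeta_{ij}$. In this case each agent's noise is multiplied only by its own curvature. This covers the first three examples.

1. **Equal parameters.** Let $L_i=L$ and $\zeta_{ij}=\zeta$. Then $J=1$. For $p$ above an absolute constant and large $T$, the minimax error is $\Theta(p\zeta\sqrt{L\Delta/(nT)})$. The hard local costs coincide, so the lower bound also holds under the global similarity assumption of [1].

2. **One noisy agent.** Let $L_i=L$. One agent has $\zeta_{ij}=\zeta$, and the others have $\zeta_{ij}=\zeta/n$.

3. **Stiff agents and noisy agents.** Half of the agents have $(L_i,\zeta_{ij})=(L,\varphi\zeta)$, and half have $(\varphi^2L,\zeta)$, where $\varphi\le1$.

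4. **Scattered noise.** Let $L_i=L$. In every row and column, a fraction $\varphi\ge p^{-2/5}$ of the entries equal $\zeta$, and the rest equal $\varphi^{5/4}\zeta$. The uniform $\theta$ satisfies the Lagrange condition, so it maximizes (1). Hence $\tau=\sqrt L\,p\zeta\,(2\varphi-\varphi^2)^{5/4}$.

Each example has $J\le2$ and satisfies (4) for $p$ above an absolute constant. The table gives the queries per agent needed for mean squared gradient $\epsilon^2$ as $\epsilon\to0$. Entries are in units of $p^2\zeta^2L\Delta/(n\epsilon^4)$, up to absolute constants.

| Example | Bound from $\tau_{\rm unif}$ | Bound from $\tau_{\rm imp}$ | Minimax |
|---|---|---|---|
| Equal parameters | $1$ | $1$ | $1$ |
| One noisy agent | $1/n$ | $1/n$ | $1/n^2$ |
| Stiff and noisy agents | $1$ | $1$ | $\varphi^2$ |
| Scattered noise | $\varphi$ | $\varphi^2$ | $\varphi^{5/2}$ |

## VI. Conclusions

Under (4), the large-$T$ minimax error of distributed two-point optimization is $\tau\sqrt{\Delta/(nT)}$, up to a factor of order $J^{5/2}$. Coordinate differences attain this rate when every agent and coordinate has its own averaging time.

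The results do not determine the exact dependence on $J$, the shortest transient, or the rate outside (4). The lower bound uses correlated coordinate noise, which Assumption 4 permits, and it allows only two evaluations per sample. The algorithm needs the bounds $L_i$, $\zeta_{ij}$ and $\Delta$ in advance.

## Appendix: Proof of Lemma 4

We call $t$ time, and call the two halves $y^1,y^2\in\mathbb R^d$ of $y$ registers. All comparisons of scales below hold once $\Lambda$ is large.

### (i) Construction

The *window* with center $c=(c^1,c^2)$ and radii $(\rho^1,\rho^2)$ is
$$\Gamma(y)=\prod_{r=1}^2\chi\big(2-\|y^r-c^r\|/\rho^r\big).$$
During a phase that begins at $t'$ and has duration $u$, every change is interpolated with weight $\chi((t-t')/u)$. A *motion* interpolates the center or radii. A *fade* interpolates the values of two functions.

Each node has a *gate* $G$ with values in $[0,1]$. A level-$l$ node receives a start $o$ and a target $o'$ in $\mathbb R^{2d}$. Write $w=\lambda_l$, $W=\lambda_{l+1}$ and $U=\lambda_{l+2}$. Its interval consists of the following phases.

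1. **Entry**, of duration $U$. The gate is a window centered at $c_0=o$. Both radii move from $U$ to $w$.

2. **Stages** $s=1,\dots,m_l$, where $m_0=0$ and $m_l=\lfloor\lambda_l^2/\lambda_{l-1}^2\rfloor$ for $l\ge1$. The register $r_s$ alternates between $1$ and $2$.
   - Draw an independent *password* $u_s$, uniform on $[-W/(40\sqrt d),W/(40\sqrt d)]^d$. Obtain $c_s$ from $c_{s-1}$ by replacing register $r_s$ with $o^{r_s}+u_s$.
   - Over time $W$, move the radius in register $r_s$ from $w$ to $W/4$.
   - Run a child of level $l-1$ with start $c_{s-1}$ and target $c_s$. During the child's hold phase, fade the gate to the window with center $c_s$ and radii $(w,w)$. During the child's other phases, keep the gate fixed.

3. **Transfer**, of duration $U$. The center moves by $o'-o$.

4. **Hold**, of duration $U$. The gate is fixed.

5. **Exit**, of duration $U$. Both radii move from $w$ to $U$.

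At a leaf $v$, multiply the gate by the key factor
$$1-\varkappa(t)\big(1-\chi(2-4\|z-z_v\|)\big),$$
where $\varkappa$ rises from $0$ to $1$ during entry and returns to $0$ during exit.

The root begins at $t=0$ with $o=0$. Its last three phases are replaced by a final fade to zero of duration $U$. Its gate is constant in time before and after its interval. Let $\mathcal F$ be the support of its last window.

The duration $h_l$ of a level-$l$ node satisfies $h_0=4\lambda_2$ and
$$h_l\le4\lambda_{l+2}+m_l(\lambda_{l+1}+h_{l-1}).$$
Hence $h_l/\lambda_l^2\le5\sum_k\lambda_k^{-7/16}\le1$. The node has $\prod_{k=1}^lm_k$ leaves, a number between $\lambda_l^2/(2\lambda_0^2)$ and $\lambda_l^2/\lambda_0^2$. Nodes of one level are separated by widening phases. This proves the claims about the tree.

A node beginning at $t'$ has *height* $H(t)=\lambda_l^2+2(t-t')$. On its interval, $\lambda_l^2\le H\le3\lambda_l^2$. For the root, keep this formula for all $t\ge0$ and extend it to $t<0$ by $H'=2\chi(t+1)$. Define recursively
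$$\psi=H(1-G)+G\psi_{\rm child},$$
with $\psi_{\rm child}=0$ when no child is running. Then $0\le\psi\le H$, and lowering any gate can only raise $\psi$. Finally, set
$$\Phi=-t+\psi_{\rm root}+\Theta(y),\qquad\Theta(y)=\sum_{r=1}^2\int_0^{\|y^r\|}\chi(u-\lambda_{D+2}/2)\,du.$$

### (ii) Geometry and property (a)

A level-$l$ password has norm at most $\lambda_{l+1}/40$. For a level-$l$ parent, this gives four facts. Distances are taken in each register.

**(G1)** During the child's stages, its gate is supported within $\lambda_l/40+\lambda_l/2$ of its start. This lies in the interior of the set where the parent's gate is $1$.

**(G2)** In a fade from a wide window $\Gamma$ to a narrow window $\Gamma'$, we have $\Gamma\ge\Gamma'$, because $W/20+2w\le W/4$. Both equal $1$ on the support of the child's window, which lies within $w/40+2\lambda_{l-1}$ of $c_s$.

**(G3)** Outside its stages, the child's center is within half a radius of the center of each window used by the parent. Indeed, it is within $w/40$ of the segment $[c_{s-1},c_s]$, and within $w/40$ of $c_s$ during hold and exit.

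**(G4)** Near both ends of the child's interval, its window equals $1$ on the support of the parent's gate.

By (G4) and the flatness of $\chi$ at $0$ and $1$, the function $\Phi$ is smooth. By continuity, it suffices to prove derivative bounds at times interior to phases.

At such a point, consider the highest running node whose gate is not identically $1$ nearby. If there is none, then $\psi_{\rm root}=0$ nearby. Otherwise, locally,
$$\psi_{\rm root}=H(1-G)+GH_-(1-G_-),\tag{12}$$
where the subscript refers to its child. If no child is running, take $G_-=1$ and $H_-=0$. If the child is in its stages, (G1) gives $G_-=0$ nearby. In the remaining case, the child has no running child of its own.

At level $l$, all radii and phase durations are at least $\lambda_l$, and all speeds are bounded. Windows and fades therefore have first and second derivatives bounded by $C/\lambda_l$ and $C/\lambda_l^2$, independently of $d$. Key factors have bounded derivatives and occur only at level $0$. Formula (12) now gives $\|\nabla^2\Phi\|\le C_0$.

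Near the origin, $\Phi=-t$. Until the root ends, $\Phi\ge-h$, and afterwards $\Phi>0$. All realizations agree when $t\notin[0,h]$ or $\|y\|$ is large. Their $z$-derivatives vanish when $\|z\|>2$. This proves (a).

### (iii) Property (b)

The dependence on $z$ follows from monotonicity in the gates. For the gradient bound, we may assume that the key factor is $1$.

For $t\le0$, either $\psi_{\rm root}=0$ nearby and $\partial_t\Phi=-1$, or some register has norm at least $\lambda_{D+2}$. In the latter case, the radial derivative in that register is at least $1$. From the root's final fade onward, $\partial_t\Phi=1$ whenever $y\notin\mathcal F$.

At the remaining times, either $\partial_t\Phi=-1$ or (12) applies at some level $l$. Put
$$A=H-H_-(1-G_-)\ge\lambda_l^2/2,\qquad A_-=GH_-.$$
Then
$$\nabla_y\Phi=-A\nabla_yG-A_-\nabla_yG_-+\nabla\Theta,$$
$$\partial_t\Phi=1-2GG_--A\,\partial_tG-A_-\partial_tG_-.$$
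For a window, let $\mathcal S(\Gamma)=\sum_r\|\nabla_{y^r}\Gamma\|$. Extend this to a fade by taking the same convex combination, and put $\mathcal S=A\mathcal S(G)+A_-\mathcal S(G_-)$.

Let $c_*$ be the child's center if a child is running outside its stages. Otherwise, let it be the center of $G$. In each register, take the unit vector pointing from $c_*^r$ to $y^r$, or zero if they coincide. By (G3), this vector makes an angle of at most $30^\circ$ with every nonzero $-\nabla_{y^r}\Gamma$ above. It also has nonnegative inner product with $\nabla_{y^r}\Theta$, since $\|c_*^r\|\le\lambda_{D+1}$. Thus
$$\|\nabla_y\Phi\|\ge\mathcal S/2.\tag{13}$$

Motions contribute at most $C\mathcal S$ in absolute value to $\partial_t\Phi$. By (G2), a fade contributes a nonnegative amount, which is zero where $G_->0$. There are three cases.

- If $GG_-\le1/4$, then $\partial_t\Phi\ge1/2-C\mathcal S$.
- If $GG_-\ge3/4$, then $\partial_t\Phi\le-1/2+C\mathcal S$.
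- Otherwise, by (G2), $GG_-$ is a product of at most four window factors. Each exceeds $1/4$, and one is below $(3/4)^{1/4}$. If that factor has level $k$, its gradient has norm at least $c/\lambda_{k+2}$. Its coefficient in $\mathcal S$ is at least $c\lambda_k^2$. Since $\lambda_{k+2}\le\lambda_k^2$, we get $\mathcal S\ge c$.

In each case, (13) gives $\|\nabla_{t,y}\Phi\|\ge c_0$.

### (iv) Property (c)

Let $t_0$ be the beginning of $v$. For $1\le l\le D$, let $t_l$ be the beginning of the hold phase of $v_{l-1}$, and put $t_{D+1}=\infty$. Define $\Phi^v$ by two changes.

- Replace the key factor of $v$ by $1-\varkappa$ during entry, and by zero afterwards.
- For each $l\ge1$, let the fade of $v_l$ beginning at $t_l$ lead to zero, and keep that gate zero afterwards.

Gates have only been lowered, so $\Phi^v\ge\Phi$. Each altered child ends while its parent's gate is zero, so $\Phi^v$ is smooth. Formula (12) gives the same Hessian bound.

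Call a password of $v_l$ *late* if it belongs to the stage containing $v_{l-1}$ or to a later stage. A node uses its target only from its transfer phase onward. Therefore $\Phi^v$ involves no late password. It also does not involve $a_v$. Let $\mathcal G_v$ be generated by all signs and all passwords that are not late.

The difference $\Phi^v-\Phi$ vanishes for $t\le t_0$. On $(t_0,t_1]$, it is at most $3\lambda_0^2$ and vanishes unless $\|z-z_v\|\le1/2$.

Now let $t\in(t_l,t_{l+1}]$ with $l\ge1$. The gates above level $l$ agree, so the difference is at most $3\lambda_l^2$. It vanishes outside $I_{v_l}$. During the altered fade, (G2) confines it to the support of the new narrow window. Afterwards, it is confined to the support of the original gate of $v_l$.

The registers alternate. Thus, after the fade of stage $s$, register $r_s$ stays narrow until the next stage has finished its fade. After the last stage, it stays narrow through the transfer, or through the root's final fade. Consequently, a nonzero difference requires
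$$\|y^{r_s}-b-u_s\|\le2\lambda_l.$$
Here $u_s$ is a late password of $v_l$ whose index is determined by $t$. The offset $b$ depends only on $t$ and the passwords of higher ancestors.

A ball of radius $R$ in $\mathbb R^d$ has volume at most $(R\sqrt{2\pi e/d})^d$. Given all other variables, the displayed event therefore has probability at most
$$\big(40\sqrt{2\pi e}\,\lambda_l^{-1/4}\big)^d\le\lambda_l^{-d/8}.$$
This proves the bound on $\mathbb E[\Phi^v-\Phi\mid\mathcal G_v]$. The root's last password is late, so the same estimate gives $\Pr(y\in\mathcal F\mid\mathcal G_v)\le\lambda_D^{-d/8}$. ∎
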